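# Multiplying Correlated Pessimistic Estimators: A Deterministic One-Pass Local Lemma under a Near-Quadratic Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Zuylen showed that pessimistic estimators can be multiplied when no step of the underlying random process sets them against each other. We ask what can be done when each of $m$ estimators is arbitrarily correlated with a few others. Suppose the estimators take values in $[0,1]$, have guarantee $1-p$, and form the vertices of a known graph of maximum degree $d$ in which each is nondecreasing conditioned on its non-neighbors. For fixed $\varepsilon\in(0,1]$ and $p\le(0.3/(d+1))^{2+\varepsilon}$, we construct a pessimistic estimator for the product with guarantee at least $(1-\delta)(1-10p/9)^m$. It is computable in deterministic time polynomial in the input size and $1/\delta$, and its guarantee is within a factor $1-\delta$ of the best that any composition rule can achieve. The random variables need not be independent, and only the current values of the given estimators are used. As applications, we obtain deterministic polynomial-time online algorithms for hypergraph list coloring and vector balancing when the dependency graph is known in advance. Their bounds depend on $d$ instead of $m$.

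**Keywords:** derandomization, pessimistic estimators, Lovász local lemma, independence polynomial, online algorithms.

## 1 Introduction

In this paper, we consider a random process that makes its decisions one at a time and has to meet $m$ requirements. For each requirement we have a pessimistic estimator [13]: an efficiently computable lower bound on the conditional probability of meeting it, which does not decrease in expectation. We would like to combine these into one estimator for meeting all the requirements.

Two rules for doing this are standard. If each estimator has guarantee $1-p$, adding the failure probabilities gives guarantee $1-mp$. This tolerates any correlation, but is useless once $m\ge 1/p$. Van Zuylen [17] multiplies the estimators, which gives guarantee $(1-p)^m$. This works for any $m$, but each decision must leave the estimators uncorrelated, or nondecreasing conditioned on one another. One decision that helps one requirement at the expense of another can already break the rule. If two estimators move from $(1-p,1-p)$ to $(1,1-2p)$ or $(1-2p,1)$, their product drops in both cases.

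It is natural to ask whether estimators can still be multiplied, at a small loss, when each of them conflicts with only $d$ others. For probabilities, the corresponding statement is the Lovász local lemma [5]. However, the usual algorithms for the local lemma revise earlier decisions, whereas a pessimistic estimator must let us make each decision once, in the prescribed order.

We show that the answer is yes when $p$ is somewhat smaller than $1/d^2$. The right substitute for the product is Shearer's polynomial [15] in the current failure probabilities, as Harvey, Srivastava and Vondrák [8] observed for independent variables. The difficulty is to evaluate it. The failure probabilities start out small, but conditioning can move them close to the boundary of Shearer's region, where the approximation scheme of [8] takes superpolynomial time.

Our approach is to treat the possible causes of an inaccurate evaluation as additional bad events. Their estimators are sums of products of the given failure probabilities. Including them in Shearer's polynomial costs almost nothing, and the resulting function can be approximated efficiently at every point.

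### 1.1 Results and Related Work

Let the estimators take values in $[0,1]$ and have guarantees $1-\pi_1,\dots,1-\pi_m$. Let $G$ be a known graph on them such that, in each of the $r$ steps of the process, every estimator is nondecreasing conditioned on its non-neighbors (Definition 2). We write $N[i]$ for the closed neighborhood of $i$, and assume that for some $\varepsilon\in(0,1]$,

$$\sum_{j\in N[i]}\pi_j^{1/(2+\varepsilon)}\le \frac{3}{10}\qquad\text{for all } i. \tag{1}$$

We give a pessimistic estimator for the product whose guarantee is $1-\delta$ times Shearer's bound. It is computed deterministically from the values of the given estimators, in time $(mr/\delta)^{O(1/\varepsilon)}$ times a polynomial in their bit length. No composition rule can exceed Shearer's bound, whatever its running time.

If all $\pi_i$ equal $p$ and $G$ has maximum degree $d$, then (1) follows from $p\le (0.3/(d+1))^{2+\varepsilon}$. The degree need not be bounded. For constant $d$, the condition $12p(d+1)^2\le 1$ suffices for polynomial time, since it implies (1) with $\varepsilon=\Theta(1/\log(d+2))$.

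The closest earlier result is the rounding algorithm of [8]. For $r$ independent bits it works throughout Shearer's region, given multiplicative slack $\alpha$, but takes time $(mr/\alpha)^{O(\sqrt{r/\alpha}\,\log d)}$. Brandt, Maus and Uitto [3] and Brandt, Grunau and Rozhoň [2] fix independent variables once each, in any order, under the exponential criterion $p2^d<1$. To our knowledge, ours is the first deterministic polynomial-time composition rule under a criterion polynomial in $d$.

The algorithm of Moser and Tardos [12] has been derandomized under the weaker condition $ep(d+1)^{1+\varepsilon}\le 1$ [4,7]. Those algorithms need independent variables and the whole instance in advance, and we do not improve on them for that search problem. The dynamic algorithms of [6] allow an adaptive adversary, but change earlier values. The counting local lemma of [10] holds for $4ep(d+1)^2\le 1$. It concerns product measures, and its hypothesis need not survive conditioning. We do not know whether the exponent 2 in (1) can be lowered while keeping deterministic polynomial time.

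Since our rule never looks ahead, it also works online against an adaptive adversary, provided $G$ is known. Sections 5 and 6 give two applications.

Several ingredients of the proof come from earlier work. Lemma 6 collects standard facts [14,15], and Lemma 7 uses the inductive proof of Shearer's lemma (see [9]). Truncating a family of witnesses by weight follows [4,7]. Determining a ratio by a linear program on a coupling tree is an idea of Moitra [11], and our bilinear expansion is related to the Christoffel–Darboux identities of Bencs [1].

## 2 Pessimistic Estimators on a Graph

Let $X_1,\dots,X_r$ be random variables, not necessarily independent. A *history* is a sequence $x=(x_1,\dots,x_\ell)$, with $0\le\ell\le r$, that $(X_1,\dots,X_\ell)$ takes with positive probability. We use the notion of estimator from [17].

**Definition 1 (Pessimistic Estimator).** *Let $Y$ be a function of $X_1,\dots,X_r$. A pessimistic estimator for $\mathbb E[Y]$ with guarantee $y$ assigns a rational number $\phi(x)$ to each history $x$, with value at least $y$ on the empty history, such that:*

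*(i) $\phi(x)\le Y(x)$ if $x$ has length $r$;*

*(ii) $\phi$ is computable in deterministic polynomial time;*

*(iii) $\mathbb E[\phi(x,X_{\ell+1})\mid x]\ge\phi(x)$ if $x$ has length $\ell<r$;*

*(iv) the one-step extensions of a history can be listed in polynomial time.*

By always moving to the extension with the largest value of $\phi$, one finds an outcome with $Y\ge y$.

Throughout, $G$ is a graph on $V=\{1,\dots,m\}$. For $H\subseteq V$ and a vector $p$, we write $N[H]=\bigcup_{i\in H}N[i]$ and $p^H=\prod_{i\in H}p_i$. We abbreviate $W\setminus\{v\}$ to $W-v$.

**Definition 2 (Steps and Dependency Graphs).** *Let $p\in\mathbb R_{\ge0}^V$. A finitely supported random vector $P\in\mathbb R_{\ge0}^V$ is a $G$-step from $p$ if*

$$\mathbb E\big[P_i \,\big|\, (P_j)_{j\notin N[i]}\big]\le p_i\qquad\text{for all } i\in V.$$

*Given pessimistic estimators $\phi_1,\dots,\phi_m$ with values in $[0,1]$, let $p(x)=(1-\phi_i(x))_{i\in V}$. We call $G$ a dependency graph for them if, conditioned on any history $x$ of length $\ell<r$, the vector $p(x,X_{\ell+1})$ is a $G$-step from $p(x)$.*

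This is a many-estimator version of the notion "conditionally nondecreasing" from [17]. There is an easy sufficient condition:

$$\text{if } \mathbb E[P]\le p \text{ and the non-constant coordinates of } P \text{ form a clique, then } P \text{ is a } G\text{-step from } p. \tag{2}$$

Indeed, for each $i$, either $P_i$ is constant or all coordinates outside $N[i]$ are. For example, (2) covers the exact conditional probabilities of events on independent variables, where two events are adjacent if they share a variable.

For $W\subseteq V$, *Shearer's polynomial* is

$$Z_W(p)=\sum_{I\subseteq W,\ I\text{ independent}}(-1)^{|I|}p^I .$$

If $G$ has no edges, then $Z_V(p)$ is the product $\prod_i(1-p_i)$. We can now state the composition rule.

**Theorem 3.** *Let $\pi\in(0,1)^V$ be rational and satisfy (1) for some $\varepsilon\in(0,1]$. Let $r\ge1$, and let $\delta\in(0,\frac12]$ be rational. There are nonnegative rational-valued functions $F_0,\dots,F_r$ on the rational points of $[0,1]^V$ such that:*

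*(a) $F_0(\pi)\ge(1-\delta)Z_V(\pi)\ge(1-\delta)\prod_i(1-\frac{10}{9}\pi_i)>0$;*

*(b) $F_\ell(p)\le\prod_i(1-p_i)$ for all $\ell$ and $p$;*

*(c) $\mathbb E[F_{\ell+1}(P)]\ge F_\ell(p)$ whenever $\ell<r$ and $P$ is a $G$-step from $p$ with rational values in $[0,1]^V$;*

*(d) $F_\ell(p)$ is computable in deterministic time $(mr/\delta)^{O(1/\varepsilon)}$ times a polynomial in the bit length of the input.*

**Corollary 4.** *Let $\phi_1,\dots,\phi_m$ be $[0,1]$-valued pessimistic estimators for $\mathbb E[Y_1],\dots,\mathbb E[Y_m]$, with guarantees $1-\pi_i$ and a given dependency graph $G$. Suppose that $\pi$ and $\delta$ are as in Theorem 3, that $\varepsilon$ is fixed, and that $1/\delta$ is polynomially bounded. Then $\mathbb E[Y_1\cdots Y_m]$ has a pessimistic estimator with guarantee $(1-\delta)Z_V(\pi)$.*

*Proof.* Assign $F_0(\pi)$ to the empty history, and $F_\ell(p(x))$ to a history $x$ of length $\ell\ge1$. A $G$-step from a vector is also a $G$-step from any larger vector, so $p(X_1)$ is a $G$-step from $\pi$. Conditions (i), (ii) and (iii) now follow from (b), (d) and (c), respectively. Condition (iv) is inherited, and the guarantee is (a). □

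*Remark 5 (The guarantee is optimal).* Shearer [15] proved the following. If $Z_W(\pi)>0$ for all $W\subseteq V$, then there are events with probabilities $\pi_i$, each independent of the family of its non-neighbors, such that the probability that none occurs is $Z_V(\pi)$. The hypothesis holds under (1), by Lemma 10 below. The indicator vector $P$ of these events is a $G$-step from $\pi$. Hence any functions satisfying (b) and (c) have $F_0(\pi)\le \mathbb E\prod_i(1-P_i)=Z_V(\pi)$.

We prove Theorem 3 in Sections 3 and 4, and first collect the facts about $Z$ that we need. Let $p$ be any nonnegative vector. Splitting the independent sets according to whether they contain $v$ gives

$$Z_W=Z_{W-v}-p_vZ_{W\setminus N[v]}\qquad (v\in W). \tag{3}$$

We call $W$ *feasible* for $p$ if $Z_{W'}(p)>0$ for all $W'\subseteq W$. We let $S_W(p)=Z_W(p)$ if $W$ is feasible, and $S_W(p)=0$ otherwise.

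**Lemma 6.** *Let $p\ge0$ and $W\subseteq V$.*

*(a) If $W$ is feasible, $W'\subseteq W$ and $U\subseteq V$, then $1\le Z_{W'\setminus U}/Z_{W'}\le Z_{W\setminus U}/Z_W$.*

*(b) If $v\in W$, the set $W-v$ is feasible and $Z_W>0$, then $W$ is feasible.*

*(c) $S_W\ge S_{W-v}-p_vS_{W\setminus N[v]}$ for $v\in W$.*

*(d) If $p\in[0,1]^V$, then $S_V\le\prod_i(1-p_i)$.*

*Proof.* We prove (a) by induction on $|W|$. By removing the elements of $U$ one at a time, we may assume $U=\{v\}$. Both ratios are at least 1 by (3), which settles the case $v\notin W'$. If $v\in W'$, then (3) and the induction hypothesis for $W-v$ give

$$\frac{Z_{W'}}{Z_{W'-v}}=1-p_v\frac{Z_{W'\setminus N[v]}}{Z_{W'-v}}\ \ge\ 1-p_v\frac{Z_{W\setminus N[v]}}{Z_{W-v}}=\frac{Z_W}{Z_{W-v}}.$$

This proves (a). The displayed inequality only uses the feasibility of $W-v$, so it also proves (b).

For (c), if $W-v$ is not feasible, then the right side is at most 0. Otherwise the right side equals $Z_W$, and $S_W=\max\{Z_W,0\}$ by (b).

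For (d), we may assume that $V$ is feasible. Taking $W'=\{v\}$ above gives $Z_W\le(1-p_v)Z_{W-v}$, and we iterate. □

**Lemma 7.** *For any graph $G$, if $P$ is a $G$-step from $p$, then $\mathbb E[S_V(P)]\ge S_V(p)$.*

*Proof.* We may assume that $V$ is feasible for $p$. Let $\mu_W=\mathbb E[S_W(P)]$ and $\rho_W=\mu_W/Z_W(p)$. The quantity $S_{W\setminus N[v]}(P)$ is a nonnegative function of the coordinates outside $N[v]$. So Lemma 6(c) and Definition 2 give

$$\mu_W\ge\mu_{W-v}-p_v\mu_{W\setminus N[v]}\qquad(v\in W).$$

We show by induction on $|W|$ that $\rho_W\ge\rho_{W'}$ for all $W'\subseteq W$. For $v\in W$, the induction hypothesis gives $\rho_{W\setminus N[v]}\le\rho_{W-v}$. Hence

$$\mu_W\ge\rho_{W-v}\big(Z_{W-v}(p)-p_vZ_{W\setminus N[v]}(p)\big)=\rho_{W-v}Z_W(p),$$

which completes the induction. In particular, $\rho_V\ge\rho_\emptyset=1$. □

## 3 Guarding Shearer's Polynomial

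By Lemmas 6(d) and 7, the function $S_V$ has properties (b) and (c) of Theorem 3. We now lower it slightly, in a way that preserves these properties and will allow us to evaluate it.

**Definition 8 (Guards and Load).** *A guard is a pair $(U,g)$, where $U\subseteq V$ and $g(p)$ is a nonnegative linear combination of monomials $p^I$ with $I$ independent and $N[I]\subseteq U$. We allow $I=\emptyset$. Given a finite family of guards, the load of a set $W$ that is feasible for $p$ is*

$$\Lambda_W(p)=\sum_{(U,g)}g(p)\,\frac{Z_{W\setminus U}(p)}{Z_W(p)}.$$

*For $\eta\ge0$, we let*

$$\Phi_\eta(p)=Z_V(p)\cdot\max\{0,\ 1-\eta-\Lambda_V(p)\}$$

*if $V$ is feasible for $p$, and $\Phi_\eta(p)=0$ otherwise.*

Clearly $\Phi_\eta\le S_V$. By Lemma 6(a), the load is monotone: $\Lambda_{W'}\le\Lambda_W$ whenever $W'\subseteq W$ and $W$ is feasible.

**Lemma 9.** *If $P$ is a $G$-step from $p$, then $\mathbb E[\Phi_\eta(P)]\ge\Phi_\eta(p)$.*

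*Proof.* We form a graph $G^+$ by adding to $G$ one vertex for each guard in the family, and one for the constant guard $(\emptyset,\eta)$. The vertex of $(U,g)$ is adjacent to $U$ and to all other new vertices. We extend $p$ to a vector $p^+$ by giving this vertex the value $g(p)$, and we extend $P$ to $P^+$ in the same way.

An independent set of $G^+$ contains at most one new vertex. So Shearer's polynomial of $G^+$ at $p^+$ equals

$$(1-\eta)Z_V(p)-\sum_{(U,g)}g(p)Z_{V\setminus U}(p).$$

Suppose that $V$ is feasible and this expression is positive. Adding the new vertices one at a time can only decrease the polynomial, so it is positive throughout. By Lemma 6(b), the vertex set of $G^+$ is then feasible. In all other cases it is not feasible. Hence the function $S$ of the whole graph $G^+$ takes the value $\Phi_\eta(p)$ at $p^+$, and likewise $\Phi_\eta(P)$ at $P^+$.

By Lemma 7, it remains to check that $P^+$ is a $G^+$-step from $p^+$. First let $i\in V$. If the guard $(U,g)$ is not adjacent to $i$, then each monomial $p^I$ of $g$ has $i\notin N[I]$. So $g(P)$ is a function of $(P_j)_{j\notin N[i]}$, and the condition for $i$ is the same as in $G$.

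Now consider a guard $(U,g)$. Its non-neighbors are the vertices of $V\setminus U$. Let $p^I$ be a monomial of $g$ and let $i\in I$. Both $I-i$ and $V\setminus U$ avoid $N[i]$. Conditioning first on all coordinates outside $N[i]$ therefore gives

$$\mathbb E\big[P^I\mid (P_j)_{j\notin U}\big]\le p_i\,\mathbb E\big[P^{I-i}\mid (P_j)_{j\notin U}\big].$$

Repeating this bounds the left side by $p^I$. Summing over the monomials gives $\mathbb E[g(P)\mid(P_j)_{j\notin U}]\le g(p)$. □

We now choose the guards. From here to the end of Section 4, we assume the hypotheses of Theorem 3 and set

$$\gamma=\frac{\delta}{3(r+1)},\quad \beta=\frac{\delta}{4m},\quad \sigma=\frac{\delta}{60m(r+1)},\quad \xi=8m\sigma^2,\quad \tau=\Big(\frac{\delta\sigma}{4m}\Big)^{\lceil 6/\varepsilon\rceil}.$$

Note that $\xi\le\beta/80$, that $\xi\le\gamma/6$, and that $1/\tau=(mr/\delta)^{O(1/\varepsilon)}$.

Call $H\subseteq V$ *connected* if it is nonempty and induces a connected subgraph. Let $\mathcal C$ be the family of connected sets $H$ with $\pi^H>\tau$. Let $\mathcal H$ be the family of connected sets $H$ such that

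- $H$ induces a bipartite subgraph;
- $\pi^H\le\tau$;
- $H-u\in\mathcal C\cup\{\emptyset\}$ for some $u\in H$.

For $H\in\mathcal H$ with color classes $I$ and $J$, let $t_H$ be an integer power of two between $\sqrt{\pi^J/\pi^I}$ and $2\sqrt{\pi^J/\pi^I}$. Define

$$h_H(p)=\tfrac12\big(t_H\,p^I+t_H^{-1}p^J\big).$$

The inequality of arithmetic and geometric means and the choice of $t_H$ give

$$h_H(p)^2\ge p^H\ \text{ for all } p\ge 0,\qquad h_H(\pi)\le\tfrac54\sqrt{\pi^H}. \tag{4}$$

Our guards are

$$(\{v\},\ \beta)\ \text{ for } v\in V,\qquad\qquad (N[H],\ h_H/\sigma)\ \text{ for } H\in\mathcal H.$$

Guards of the first kind limit the cancellation in (3). Guards of the second kind limit the influence of distant parts of the graph. The next lemma shows that there are few guards and that their initial load is small.

**Lemma 10.** *The families $\mathcal C$ and $\mathcal H$ have size polynomial in $m/\tau$, and can be listed in time polynomial in $m/\tau$ and the bit length of the input. Moreover, $V$ is feasible for $\pi$, and*

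$$Z_V(\pi)\ge\prod_i\big(1-\tfrac{10}{9}\pi_i\big),\qquad \Lambda_V(\pi)\le \tfrac23\delta .$$

*Proof.* Let $b_i=\frac{10}{9}\pi_i^{1/(2+\varepsilon)}$, so that $\sum_{j\in N[i]}b_j\le\frac13$ by (1). For $v\in W$, let $f(v,W)$ be the sum of $b^H$ over the connected sets $H$ with $v\in H\subseteq W$. Each component of $H-v$ contains a neighbor of $v$. By induction on $|W|$ we obtain

$$f(v,W)\le b_v\prod_{j\in (N[v]\cap W)-v}\big(1+f(j,W-v)\big)\le b_v\,e^{e/3}\le e\,b_v .$$

Since $eb_v\le1$, it follows that

$$\sum_{H\text{ connected}}b^H\le m. \tag{5}$$

Each $H\in\mathcal C$ has $b^H\ge\sqrt\tau$. Thus $|\mathcal C|\le m/\sqrt\tau$ and $|\mathcal H|\le m(|\mathcal C|+1)$. Every member of $\mathcal C$ with at least two vertices arises from a smaller member by adding one vertex. So both families can be listed by growing sets one vertex at a time.

Next let $\nu_i=\frac{10}{9}\pi_i$. By (1) we have $\sum_{j\in N[i]}\pi_j\le(3/10)^2$, and so $\prod_{j\in N[i]}(1-\nu_j)\ge\frac9{10}$. We claim that at $\pi$,

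$$Z_W\ge(1-\nu_v)Z_{W-v}>0\qquad\text{for all } v\in W\subseteq V.$$

By induction on $|W|$, we have $Z_{W\setminus N[v]}\le\frac{10}{9}Z_{W-v}$, and then (3) gives the claim. This proves feasibility and the bound on $Z_V(\pi)$. It also gives

$$\frac{Z_{V-v}(\pi)}{Z_V(\pi)}\le\frac{10}{9},\qquad \frac{Z_{V\setminus N[H]}(\pi)}{Z_V(\pi)}\le\Big(\frac{10}{9}\Big)^{|H|}.$$

The guards of the first kind therefore contribute at most $\frac{10}{9}m\beta\le\delta/3$ to the load. For $H\in\mathcal H$ we have $\pi^H\le\tau$. Since $\frac12-\frac1{2+\varepsilon}\ge\frac\varepsilon6$, this gives $(\frac{10}9)^{|H|}\sqrt{\pi^H}\le\tau^{\varepsilon/6}\,b^H$. By (4) and (5), the guards of the second kind contribute at most

$$\frac{5}{4\sigma}\,\tau^{\varepsilon/6}\,m\le\frac{5\delta}{16}\le\frac\delta3 .$$

□

## 4 Evaluating the Estimator

We first show how to approximate $Z_W$ when the load of $W$ is known to be small. The vector $p$ is now arbitrary. It need not satisfy (1), and some of its coordinates may be close to 1.

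**Lemma 11.** *Let $p\in[0,1]^V$ be rational, and let $W$ be feasible for $p$ with $\Lambda_W(p)\le2$. Within the time bound of Theorem 3(d), we can compute a number $\hat Z_W$ with $|\hat Z_W-Z_W|\le\xi Z_W$.*

*Proof.* We show how to compute $Z_{W-v}/Z_W$, for $v\in W$, with additive error at most $4\sigma^2$. This suffices for the following reason. The ratio is at least 1, so its relative error is also at most $4\sigma^2$. All subsets of $W$ satisfy the hypothesis of the lemma, and $1/Z_W$ is a product of at most $m$ such ratios. The resulting relative error in $Z_W$ is at most $8m\sigma^2=\xi$.

*A tree of pairs.* We build a binary tree whose nodes are labeled by triples $(A,B,H)$ of subsets of $W$. The root is $(W-v,\,W,\,\emptyset)$. A node is a leaf if $A=B$ or $\pi^H\le\tau$. At any other node we branch on the least vertex $u$ that lies in exactly one of $A$ and $B$. If $u\in A$, the two children are

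$$(A-u,\ B,\ H)\qquad\text{and}\qquad(A\setminus N[u],\ B,\ H\cup\{u\}).$$

If $u\in B$, we modify $B$ in the same way instead. We call a leaf *open* if $A\ne B$.

The root branches on $v$. Its first child is a leaf that is not open, and its second child is $(W-v,\,W\setminus N[v],\,\{v\})$. At this child and all its descendants, the following statements hold by induction.

- The set $H$ is disjoint from $A\cup B$, and both $A$ and $B$ contain $W\setminus N[H]$.
- The set $H$ is connected, because by the first statement the branching vertex lies in $N[H]\setminus H$.
- The set $H$ induces a bipartite subgraph. Indeed, a vertex that enters $H$ from $A$ removes its neighbors from $A$, so the vertices entering from $A$ are independent. The same is true for $B$.

Hence every leaf has $H\in\{\emptyset\}\cup\mathcal C\cup\mathcal H$, and every open leaf has $H\in\mathcal H$.

Distinct leaves have distinct sets $H$. To see this, consider the branching vertex at their lowest common ancestor. It enters $H$ in one subtree. In the other subtree it belongs to neither $A$ nor $B$, so it never enters $H$. By Lemma 10, the tree therefore has size polynomial in $m/\tau$.

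*A linear program.* We introduce a variable $z_C\ge0$ for every set $C$ that occurs as $A$ or $B$ in the tree. The constraints are:

- $z_W=1$;
- $z_C=z_{C-u}-p_u\,z_{C\setminus N[u]}$ at each branching, where $u$ is the branching vertex and $C\in\{A,B\}$ is the set containing it;
- $h_H(p)\,z_A\le2\sigma$ and $h_H(p)\,z_B\le2\sigma$ at each open leaf $(A,B,H)$.

Let $y_C=Z_C/Z_W$ and $R_H=Z_{W\setminus N[H]}/Z_W$. At an open leaf we have $y_A,y_B\le R_H$, by Lemma 6(a). The assumption $\Lambda_W\le2$ gives

$$\sum_{H\in\mathcal H}h_H(p)R_H\le2\sigma. \tag{6}$$

Together with (3), this shows that $y$ satisfies the constraints. We compute some solution $z$ by a deterministic polynomial-time algorithm for linear programming, and output $z_{W-v}$.

*Every solution is accurate.* Define $D(A,B)=z_Ay_B-z_By_A$. At the root this equals $z_{W-v}-y_{W-v}$, and it vanishes when $A=B$. Both $y$ and $z$ satisfy the branching equations. So at a branching on $u\in A$,

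$$D(A,B)=D(A-u,B)-p_u\,D(A\setminus N[u],B),$$

and similarly for $u\in B$. We expand down to the leaves, and then apply (4), the leaf constraints and (6). With all sums taken over the open leaves, we obtain

$$
\begin{aligned}
|z_{W-v}-y_{W-v}|&\le\sum p^H\,|D(A,B)|\\
&\le\sum h_H(p)^2\,\max\{z_A,z_B\}\,R_H\\
&\le2\sigma\sum h_H(p)R_H\ \le\ 4\sigma^2 .
\end{aligned}
$$

□

An estimator must also be evaluated at points where the hypothesis of Lemma 11 fails. We handle this by verifying the hypothesis one vertex at a time.

**Lemma 12.** *Given any rational $p\in[0,1]^V$ and $\eta\in[0,1]$, we can compute a number between $\Phi_{\eta+\gamma}(p)$ and $\Phi_\eta(p)$ within the time bound of Theorem 3(d).*

*Proof.* Call $p$ *good* if $V$ is feasible and $\Lambda_V\le1$. If $p$ is not good, then $\Phi_{\eta+\gamma}(p)=\Phi_\eta(p)=0$. Let $V_k=\{1,\dots,k\}$. For $k=0,\dots,m$ in turn, we either find that $p$ is not good and output 0, or certify that

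$$V_k\text{ is feasible and }\Lambda_{V_k}\le2. \tag{7}$$

For $k=0$, we compute $\Lambda_\emptyset=\sum_{(U,g)} g(p)$ exactly. If it exceeds 1, then $p$ is not good, because the load is monotone. Otherwise (7) holds.

Suppose (7) holds for $k-1$. Then Lemma 11 supplies $\hat Z_W$ for any $W\subseteq V_{k-1}$. Let

$$a=p_k\,\frac{Z_{V_k\setminus N[k]}}{Z_{V_{k-1}}}=1-\frac{Z_{V_k}}{Z_{V_{k-1}}},\qquad \hat a=p_k\,\frac{\hat Z_{V_k\setminus N[k]}}{\hat Z_{V_{k-1}}}.$$

Each of $a$ and $\hat a$ is at most $1+3\xi$ times the other. If $p$ is good, then the guard $(\{k\},\beta)$ gives $\beta Z_{V_{k-1}}/Z_{V_k}\le\Lambda_{V_k}\le1$. In that case $a\le1-\beta$, and so $\hat a\le1-\beta/2$. We may therefore output 0 if $\hat a>1-\beta/2$.

Otherwise $a\le1-\beta/4$. Then $Z_{V_k}\ge\frac\beta4Z_{V_{k-1}}>0$, and $V_k$ is feasible by Lemma 6(b). By Lemma 6(a), we have $Z_{W-k}\le\frac4\beta Z_W$ for every $W\subseteq V_k$. For such a set $W$ containing $k$, we approximate $Z_W$ by $\hat Z_{W-k}-p_k\hat Z_{W\setminus N[k]}$. The error is at most

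$$\xi\big(Z_{W-k}+p_kZ_{W\setminus N[k]}\big)\le2\xi Z_{W-k}\le\frac{8\xi}{\beta}Z_W\le\frac{Z_W}{10}.$$

So we can compute $\Lambda_{V_k}$ within a factor $11/9$. If the computed value exceeds $3/2$, then $\Lambda_{V_k}>1$, so $p$ is not good and we output 0. Otherwise $\Lambda_{V_k}\le2$, and (7) holds for $k$.

If (7) is certified for $k=m$, then Lemma 11 applies to every subset of $V$. We output

$$\max\Big\{0,\ \big(1-\eta-\tfrac\gamma2\big)\hat Z_V-\sum_{(U,g)}g(p)\hat Z_{V\setminus U}\Big\}.$$

The second entry differs from $(1-\eta-\frac\gamma2-\Lambda_V)Z_V$ by at most $\xi(1+\Lambda_V)Z_V\le3\xi Z_V\le\frac\gamma2Z_V$. So the output lies in the required range. Altogether we apply Lemma 11 $O(m(m+|\mathcal H|))$ times. □

*Proof of Theorem 3.* Let $\eta_\ell=(r-\ell)\gamma$, and let $F_\ell(p)$ be the output of Lemma 12 for $\eta=\eta_\ell$. This gives (d). Property (b) follows from $F_\ell\le\Phi_{\eta_\ell}\le S_V$ and Lemma 6(d).

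For (c), note that $\eta_{\ell+1}+\gamma=\eta_\ell$. By Lemma 9,

$$\mathbb E[F_{\ell+1}(P)]\ge\mathbb E[\Phi_{\eta_\ell}(P)]\ge\Phi_{\eta_\ell}(p)\ge F_\ell(p).$$

Finally, $\eta_0+\gamma=\delta/3$. Lemma 10 gives $F_0(\pi)\ge\Phi_{\delta/3}(\pi)\ge(1-\delta)Z_V(\pi)$, as well as the rest of (a). □

## 5 Online List Coloring

The functions $F_\ell$ do not depend on the process that generates the steps. An adversary may therefore choose the steps as we go.

**Lemma 13.** *Let $G$, $\pi$ and $r$ be as in Theorem 3 and known in advance, with $\varepsilon$ fixed. Start at $p=\pi$. In each of at most $r$ rounds, an adaptive adversary lists the outcomes of a $G$-step from the current vector, all rational and in $[0,1]^V$, and we must move to one of them. There is a deterministic polynomial-time strategy under which no coordinate ever reaches 1.*

*Proof.* Take $\delta=\frac12$, and in round $\ell$ choose an outcome that maximizes $F_\ell$. By (a) and (c), its value is positive. By (b), all its coordinates are less than 1. □

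In online list coloring, we are given a $k$-uniform hypergraph, with $k\ge2$, in which each edge meets at most $d$ others. An adversary presents the vertices in any order. Each vertex comes with a list of $q$ colors, which may depend on our earlier choices, and we must irrevocably give the vertex a color from its list. The goal is to have no monochromatic edge.

Adding estimators solves this problem when there are fewer than $q^{k-1}$ edges in total. The following result has no restriction on the number of edges.

**Corollary 14.** *Fix $\varepsilon\in(0,1]$. If the hypergraph is known in advance and $d+1\le 0.3\,q^{(k-1)/(2+\varepsilon)}$, then online list coloring can be solved in deterministic polynomial time.*

*Proof.* Let $G$ be the intersection graph of the edges. For an edge $e$, let $p_e=q^{1-k}$ if none of its vertices is colored. Let $p_e=q^{j-k}$ if exactly $j\ge1$ of them are colored and these all have the same color. Otherwise let $p_e=0$. The initial vector satisfies (1).

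A uniformly random color from the presented list does not increase any $p_e$ in expectation. It affects only the edges containing the presented vertex, and these form a clique of $G$. By (2), this is a $G$-step. A monochromatic edge would have $p_e=1$, so the result follows from Lemma 13. □

*Remark 15 (The graph must be known).* Lemma 13 fails if the adversary may build $G$ as the game proceeds. Start with $2^d$ coordinates equal to $2^{-d}$ and play a knockout tournament. In each match, one of two equal coordinates doubles and the other drops to zero, each with probability $\frac12$. Whatever outcomes we choose, the winner reaches 1. The graph of matches has maximum degree $d$, so (1) holds for large $d$.

## 6 Online Vector Balancing

In online vector balancing, an adaptive adversary presents rational vectors $v_1,\dots,v_r\in[-1,1]^m$. Each vector must receive a sign $x_t\in\{-1,1\}$ on arrival. Suppose that $\sum_t v_{t,i}^2\le s^2$ for every coordinate $i$.

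The hyperbolic cosine method (see Spencer [16]) adds one estimator per coordinate. It keeps all signed sums within $O(s\sqrt{\log 2m}+\log 2m)$. We can replace the dimension by the degree of a known graph that contains all pairs of coordinates that may occur together.

**Corollary 16.** *Suppose that $r$, $s>0$ and a graph $G$ of maximum degree $d$ on the coordinates are known in advance, and that the support of every $v_t$ is a clique of $G$. Let $L=\ln\big(128(d+1)^3\big)$. There is a deterministic polynomial-time online algorithm such that*

$$\Big\|\sum_{t\le\ell}x_tv_t\Big\|_\infty\le 3s\sqrt L+4L\qquad\text{for all }\ell\le r.$$

*Proof.* Let $\pi_i=(4(d+1))^{-3}$, so that (1) holds with $\varepsilon=1$ and $L=\ln(2/\pi_i)$. Let $\lambda_0=\min\{\frac12,\sqrt L/s\}$, and choose a rational $\lambda\in[\lambda_0/2,\lambda_0]$. After $\ell$ rounds, define

$$M_i^{\pm}=\prod_{t\le\ell}(1\pm\lambda x_tv_{t,i}),\qquad p_i=\min\Big\{1,\ \frac{\pi_i}{2}\big(M_i^++M_i^-\big)\Big\}.$$

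Initially $p=\pi$. A uniformly random sign preserves each $M_i^\pm$ in expectation, so by concavity it does not increase $p_i$ in expectation. It affects only the coordinates in a clique, and hence gives a $G$-step by (2).

By Lemma 13, we can keep every $p_i$ below 1, and thus every $M_i^\pm$ below $e^L$. Since $\ln(1+u)\ge u-u^2$ for $|u|\le\frac12$, it follows that

$$\Big|\sum_{t\le\ell}x_tv_{t,i}\Big|\le\frac L\lambda+\lambda s^2\le3s\sqrt L+4L .$$

□
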